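# How Much Credit Can One Trajectory Carry? Cube-Root and Logarithmic Laws for Counterfactual Shapley Values

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal credit assignment, counterfactual Shapley values, sparsity

## Abstract

Counterfactual Shapley values (φ-values) assign credit and blame to the $T$ actions of a trajectory. Efficiency fixes their signed sum, but credit and blame can cancel. We determine how large the total $\sum_t|\phi_t|$ can be when returns lie in $[0,1]$. For general cooperative games the answer is $\Theta(\sqrt T)$. For the self-baseline and counterfactual simulator with which Li, Lee and Bareinboim (2026) train their agents, it is $\Theta(T^{1/3})$ on the worst trajectory and $\Theta(\log T)$ on average. The upper bounds hold for any number of states and actions, and they imply that φ-values are always approximately sparse. At most $O(\epsilon^{-3/2})$ actions receive credit or blame of size $\epsilon$, whatever the horizon, and this exponent is optimal. The largest possible expected absolute payout of the φ-MDP is $\frac14\ln T+O(1)$, which is too little to carry a policy gradient of order $\sqrt T$. We also find the sharp rate for baselines that differ from the policy at a given number of states.

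## 1 Introduction

An explanation of a long episode is useful when it singles out a few decisions. Li, Lee and Bareinboim (2026), building on Lee et al. (2025), explain an episode by replaying it with subsets of its actions resampled and taking the Shapley values of the resulting game. They also use these φ-values as rewards. Their variance analysis and replay scheme benefit when few actions receive credit, which they treat as a favorable property of the task. We ask what the construction guarantees on its own: *how much credit and blame can a bounded return generate, and over how many actions can it be spread?*

Two examples show why the answer is not obvious. In **Majority**, an agent casts $T$ random votes, observes the running tally, and is paid if the final tally is positive. Each vote is pivotal with probability of order $T^{-1/2}$, which suggests total credit of order $\sqrt T$. Its expected total credit is in fact logarithmic. In **Bus**, a bus shuttles along a line, and a passenger may ride it whenever it passes. A passenger who always rides collects total credit of order $T^{1/3}$. We prove that these examples are extremal (Table 1).

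| Baseline and counterfactual model | Worst trajectory | Mean over trajectories |
|---|---|---|
| Self-baseline, counterfactual independence | $\Theta(T^{1/3})$ | $\Theta(\log T)$ |
| Baseline differing at up to $d\ge1$ states per step, counterfactual independence | $\Theta(\min\{(dT)^{1/3},\sqrt T\})$ | same |
| Self-baseline, action noise shared across states | $\Theta(\sqrt T)$ | same |

*Table 1: The largest total credit over MDPs and policies with returns in $[0,1]$.*

The exponent $1/3$ has the same origin as the maximum overhang of a stack of blocks, and we borrow two potential functions from Paterson et al. (2009). Appendix C compares our results with this and other earlier work. The paper makes three contributions.

- **Sparsity on every trajectory.** We bound the $\ell_{3/2}$ norm of the φ-values independently of the horizon, and show that no smaller exponent works.
- **A logarithmic budget for learning.** We determine the order of the mean total credit, and the leading constant for the φ-MDP. It follows that the gradient equivalence stated by Li, Lee and Bareinboim fails by an unbounded factor.
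- **The role of the modeling choices.** We give matching bounds for other baselines, and show that both laws fail without counterfactual independence.

## 2 Preliminaries

### 2.1 MDPs and Counterfactual Simulation

Time is part of the state, so the states form finite layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_{T+1}$. There are finitely many actions. Action $x$ at state $s$ produces a reward and a next state from a finitely supported law $P(\cdot\mid s,x)$. Discounting is absorbed into the rewards, and the return is $Y=\sum_tY_t$. We write $V$ and $A$ for the value and advantage functions of a policy $\pi$.

A trajectory is *feasible* if all its transitions have positive probability under $P$. The *range* $R>0$ is the largest feasible return minus the smallest.

**Definition 2.1 (Counterfactual Independence).** Draw mutually independent *entries*
$$\xi(s)\sim\pi(\cdot\mid s),\qquad \xi'(s)\sim\pi_{\rm base}(\cdot\mid s),\qquad \zeta(s,x)\sim P(\cdot\mid s,x).$$
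For $Z\subseteq\{1,\dots,T\}$, the trajectory $\tau^Z$ reads its actions from $\xi'$ at times in $Z$ and from $\xi$ at other times. It reads rewards and transitions from $\zeta$. Its states, actions and return are $S_t^Z$, $X_t^Z$ and $Y^Z$. The observed trajectory is $\tau=\tau^\emptyset$.

Conditioning on $\tau$ fixes the entries it read and leaves the law of the others unchanged. A replay therefore reuses an observed value when its parents match and resamples it otherwise. This is the simulator CtfSim of Li, Lee and Bareinboim. The *self-baseline* is $\pi_{\rm base}=\pi$.

### 2.2 Counterfactual Shapley Values

Let $F(Z)=\mathbb E[Y^Z\mid\tau]$. The φ-values are the Shapley values of the game $Z\mapsto Y-F(Z)$. We call $\|\phi\|_1$ the *total credit*. The range of the game is
$$\Omega(\tau)=\max_ZF(Z)-\min_ZF(Z)\le R.$$
The *φ-MDP* has rewards $r^\phi(s,x)=\mathbb E[\phi_t\mid S_t=s,X_t=x]$.

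Let $\bar F(q_1,\dots,q_T)$ be the mean of $F(Z)$ when each $t$ belongs to $Z$ independently with probability $q_t$. Owen's (1972) formula states that
$$\phi_t=\int_0^1g_t(q)\,dq,\qquad g_t(q)=-\partial_t\bar F(q,\dots,q)=\mathbb E\big[Y^{Z\setminus t}-Y^{Z\cup t}\mid\tau\big].\tag{1}$$
Here and below, a random $Z$ contains each time independently with probability $q$ and is independent of the entries.

A standard bound applies to every game. Bessel's inequality in the $q$-biased Fourier basis (O'Donnell, 2014, §8.4) gives $q(1-q)\|g(q)\|_2^2\le\Omega^2/4$. Integrating in $q$,
$$\|\phi\|_2\le1.58\,\Omega,\qquad\|\phi\|_1\le1.58\,\Omega\sqrt T.\tag{2}$$

## 3 Credit on Every Trajectory

### 3.1 A Horizon-Free Bound

Set
$$C=\int_0^1\big(4q(1-q)\big)^{-2/3}dq=\frac{\Gamma(1/3)^2}{4^{2/3}\,\Gamma(2/3)}<2.11.$$

**Theorem 3.1 (Cube-Root Law).** *Under the self-baseline, for every MDP, policy and trajectory of positive probability,*
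$$\|\phi\|_{3/2}\le C\,\Omega(\tau).$$
*In particular, $\|\phi\|_1\le C\,\Omega(\tau)T^{1/3}$, and at most $(C/\epsilon)^{3/2}$ actions have $|\phi_t|\ge\epsilon R$. Moreover,*
$$\|\phi\|_1\le CR\,\Big(\ln\frac1{\Pr(\tau)}\Big)^{1/3}.$$

Thus every episode has a short approximate explanation. The $K$th largest $|\phi_t|$ is at most $CRK^{-2/3}$, so keeping only the $K$ largest changes $\phi$ by at most $CRK^{-1/6}$ in Euclidean norm.

Under the self-baseline, an intervention at time $t$ matters only if the replay is at the observed state $s_t$. Everywhere else the action is resampled from $\pi$ anyway. Each player therefore controls a single state, and the following inequality applies.

**Lemma 3.2 (Three-Halves Inequality).** *Consider a finite layered MDP with two options at each nonterminal state $v$, where option $1$ is chosen with probability $\theta_v$. Let $J(\theta)$ be the expected return, and let $\Omega_J=\max_\theta J-\min_\theta J$. Then*
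$$\sum_v\theta_v(1-\theta_v)\,|\partial_vJ(\theta)|^{3/2}\le\tfrac14\,\Omega_J^{3/2}.$$

Each derivative is a product $p\Delta$ of a visiting probability and an effect. After a change of measure, the variance of the outcome controls the terms $p\Delta^2$, and the distance between two independent outcomes controls the terms $p^2|\Delta|$. Their geometric mean is $|p\Delta|^{3/2}$.

### 3.2 Sharpness

**Theorem 3.3 (Bus).** *There is an absolute constant $c>0$ such that, for every $T$, some deterministic two-action MDP with terminal reward in $[0,1]$ has the following property. Under the uniform policy and the self-baseline, it has a trajectory with $\|\phi\|_1\ge cT^{1/3}$, on which at least $cT$ actions have $|\phi_t|\ge cT^{-2/3}$.*

Hence no $\ell_p$ norm with $p<3/2$ is bounded independently of $T$, and the count $\epsilon^{-3/2}$ is optimal. The trajectory has probability $2^{-T}$, so the last bound of Theorem 3.1 is also sharp up to a constant.

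## 4 Credit on a Typical Trajectory

### 4.1 A Logarithmic Budget

A learner sees trajectories drawn from $\pi$, and these carry far less credit.

**Theorem 4.1 (Logarithmic Law).** *Under the self-baseline, for every MDP and policy:*

1. $\mathbb E\|\phi\|_1\le\frac R2(1+\ln T)$.
2. *For every $p>1$, $(\mathbb E\|\phi\|_p^p)^{1/p}\le\frac p{p-1}R$.*
3. *For $0<\epsilon\le1$, the expected number of actions with $|\phi_t|\ge\epsilon R$ is at most $\epsilon^{-1}\ln(2/\epsilon)$.*
4. $\mathbb E\sum_t|r^\phi(S_t,X_t)|\le\frac R4\ln T+\frac R2$.

The proof uses two lemmas. Let $O_t=\{S^Z_t=S_t\}$ be the event that the replay is on track. Let $\mathcal H_t$ be the observed history up to and including $S_t$.

**Lemma 4.2 (On-Track Form).** *Under the self-baseline,*
$$g_t(q)=\mathbb E\big[\mathbf 1_{O_t}(Y^{Z\setminus t}-Y^{Z\cup t})\mid\tau\big],\qquad\mathbb E[g_t(q)\mid\mathcal H_t,X_t]=\Pr(O_t\mid\mathcal H_t)\,A(S_t,X_t).$$
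*Consequently $r^\phi(s,x)=\omega(s)A(s,x)$, where $\omega(s)=\int_0^1\Pr(O_t\mid S_t=s)\,dq\in(0,1]$.*

**Lemma 4.3 (Budget at One Intervention Rate).** *Under the self-baseline, for $0<q\le1$,*
$$\sum_t\mathbb E|g_t(q)|\le\frac R2\cdot\frac{1-(1-q)^T}{q}.$$

The idea is to decompose the reward into prizes that can each be won only once. A replay may leave and rejoin the observed trajectory many times, but at most one of these excursions can change who wins a given prize.

### 4.2 Sharpness and Policy Gradients

In Majority, $T$ is odd and the actions $X_t\in\{-1,1\}$ are uniform. The state in layer $t$ is $S_t=X_1+\dots+X_{t-1}$, and $Y=\mathbf 1\{S_{T+1}>0\}$.

**Theorem 4.4 (Majority).** *In Majority under the self-baseline,*
$$\mathbb E\|\phi\|_1\ \ge\ \mathbb E\sum_t\phi_tX_t\ =\ \mathbb E\sum_t|r^\phi(S_t,X_t)|\ \ge\ \tfrac14\ln T-3.$$

So Majority maximizes the absolute payout of the φ-MDP among all MDPs of range $1$, up to an additive constant.

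**Corollary 4.5 (Gradient Ceiling).** *Suppose that $\|\nabla\log\pi(x\mid s)\|\le1$ for all $s,x$. Under the self-baseline,*
$$\Big\|\mathbb E\sum_t\phi_t\nabla\log\pi(X_t\mid S_t)\Big\|\le\tfrac R4\ln T+\tfrac R2.$$
*The expectation is unchanged if $\phi_t$ is replaced by the φ-return $\sum_{t'\ge t}\phi_{t'}$. In Majority with $\pi_\theta(x\mid s)\propto e^{\theta x}$ at $\theta=0$, it equals $\frac14\ln T+O(1)$, while the policy gradient is $\Theta(\sqrt T)$.*

This contradicts the Gradient Equivalence lemma of Li, Lee and Bareinboim as stated. Their proof treats the product $(\sum_t\phi_t)(\sum_t\nabla\log\pi_t)$, whose cross terms do not vanish in general. By Lemma 4.2, the φ-MDP does preserve the sign of every advantage. It changes the relative weights of states, which matters when states share parameters.

## 5 What the Laws Depend On

**The baseline.** Call a baseline *$d$-local* if it differs from $\pi$ on at most $d$ states in each layer.

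**Theorem 5.1 (Local Baselines).** *For every $d$-local baseline and every trajectory of positive probability,*
$$\|\phi\|_1\le R\min\big\{C((d+1)T)^{1/3},\ 1.58\sqrt T\big\}.$$
*For all $d,T\ge1$, there are an MDP with returns in $[0,1]$, a policy and a $d$-local baseline such that $\|\phi\|_1\ge c\min\{(dT)^{1/3},\sqrt T\}$ with probability one. Here $c>0$ is an absolute constant.*

A single disagreement per step thus raises the largest mean total credit from logarithmic to polynomial.

**The counterfactual model.** In Majority, suppose instead that all states of a layer share one entry $\xi$ and one entry $\xi'$. The MDP, the policy and the self-baseline are unchanged. Now $Y^{Z\cup t}$ is independent of $X_t$, and $(Y^{Z\setminus t},X_t)$ has the law of $(Y,X_t)$. By (1), $\mathbb E[\phi_tX_t]=\mathbb E[YX_t]$, and so
$$\mathbb E\|\phi\|_1\ge\mathbb E[YS_{T+1}]=\Theta(\sqrt T).$$
With (2), this proves the last row of Table 1. Every MDP admits a counterfactually independent model, but selecting that model can shrink the mean total credit by a factor of order $\sqrt T/\log T$.

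## 6 Conclusion

Under the self-baseline and counterfactual independence, φ-values are approximately sparse in every task. Their total is at most of order $T^{1/3}$ on every trajectory and $\log T$ on average, relative to the range of the return, and both rates are attained. This guarantees short explanations. It also means that sparse φ-values need not indicate that few decisions matter, and that a learner can receive much less than the policy gradient when many do.

---

**Appendix Contents:** A. Proofs. B. Limitations and Future Work. C. Earlier Bounds and Methods: Detailed Comparison.

## A Proofs

### A.1 Every Trajectory (Section 3)

**Proof of Lemma 3.2.** Let $r_i(v)$ be the mean reward and $N_i(v,\cdot)$ the next-state law of option $i$. We may assume $\Omega_J>0$.

*Step 1: reduction to a binary outcome.* Let $h(v)$ and $l(v)$ be the largest and smallest values of state $v$ over all policies, and put $\kappa=h-l$. Then $\kappa(s_1)=\Omega_J$, and $\kappa=0$ on the last layer. By the Bellman equations,
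$$\alpha_i^+(v)=r_i(v)+(N_il)(v)-l(v)\ge0,\qquad\alpha_i^-(v)=h(v)-r_i(v)-(N_ih)(v)\ge0.$$
These satisfy $\alpha_i^++\alpha_i^-+N_i\kappa=\kappa$. We can therefore define a new process on the states with $\kappa>0$. Under option $i$ at $v$, it

- stops with outcome $1$ with probability $\alpha_i^+(v)/\kappa(v)$;
- stops with outcome $0$ with probability $\alpha_i^-(v)/\kappa(v)$;
- moves to $v'$ with probability $N_i(v,v')\kappa(v')/\kappa(v)$.

Let $V_\theta$ be the original value function. Then $(V_\theta-l)(v)$ is the average, over the option $i$ chosen at $v$, of $\alpha_i^+(v)+(N_i(V_\theta-l))(v)$. Also $V_\theta-l$ vanishes wherever $\kappa$ does. By backward induction, the new process started at $v$ has mean outcome $(V_\theta(v)-l(v))/\kappa(v)$. In particular, its mean from $s_1$ is
$$W(\theta)=\big(J(\theta)-l(s_1)\big)/\Omega_J\qquad\text{for all }\theta.$$

In the new process, let $p_v$ be the probability of visiting $v$. Let $\Delta_v$ be the mean outcome after option $1$ at $v$ minus that after option $0$. Then $\partial_vW=p_v\Delta_v$, and states with $\kappa(v)=0$ have zero derivative. Write $\sigma_v=\theta_v(1-\theta_v)$.

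*Step 2: variance.* In each layer, first reveal the option and then its result. Let $M$ be the martingale of conditional mean outcomes. It starts at $W$ and ends in $\{0,1\}$. Revealing the option at $v$ gives an increment of conditional variance $\sigma_v\Delta_v^2$. Increments are orthogonal, so
$$\sum_v\sigma_v\,p_v\Delta_v^2\le W(1-W).\tag{3}$$

*Step 3: spread.* Run an independent copy $M'$ alongside $M$. Then $|M-M'|$ is a submartingale that starts at $0$ and has final mean $2W(1-W)$. With probability $p_v^2$ both copies visit $v$, and at that moment $M=M'$. Revealing their options then raises $|M-M'|$ by $2\sigma_v|\Delta_v|$ in conditional mean. All other increments have nonnegative conditional mean, so
$$\sum_v\sigma_v\,p_v^2|\Delta_v|\le W(1-W).\tag{4}$$

By Cauchy–Schwarz, (3) and (4) give $\sum_v\sigma_v|p_v\Delta_v|^{3/2}\le W(1-W)\le\frac14$. Multiply by $\Omega_J^{3/2}$. ∎

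**Proof of Theorem 3.1.** Given $\tau$, the entries are still independent. The replay is therefore a layered MDP with two options at each $v\in\mathcal S_t$, namely $t\notin Z$ and $t\in Z$. Under the self-baseline these options have the same law unless $v=s_t$. Thus $J$ depends only on the parameters $\theta_{s_t}=q_t$, and $J=\bar F$.

A multilinear function attains its extremes at vertices, so $\Omega_J=\Omega(\tau)$. Lemma 3.2 gives
$$\|g(q)\|_{3/2}\le\Omega(\tau)\big(4q(1-q)\big)^{-2/3}.$$
Integrating and using (1) proves the norm bound. The next two claims follow from Hölder's inequality and from counting terms in $\sum_t|\phi_t|^{3/2}$.

For the last claim, put $\eta_t=1-\pi(x_t\mid s_t)$. If $\eta_t=0$ then $g_t=0$. Otherwise, redefine option $1$ at $s_t$ to draw from $\pi$ conditioned on differing from $x_t$. Then $\bar F(q_1,\dots,q_T)=J(\theta)$ with $\theta_{s_t}=\eta_tq_t$, and so $g_t=-\eta_t\partial_{s_t}J$.

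Every path of this process is feasible, so $\Omega_J\le R$. On the diagonal, $\theta_{s_t}(1-\theta_{s_t})\ge\eta_tq(1-q)$. Hölder's inequality and Lemma 3.2 now give
$$\|g(q)\|_1\le\Big(\sum_t\eta_t\Big)^{1/3}\Big(\sum_t\eta_t|\partial_{s_t}J|^{3/2}\Big)^{2/3}\le\Big(\sum_t\eta_t\Big)^{1/3}R\,\big(4q(1-q)\big)^{-2/3}.$$
Integrate, and use $\sum_t\eta_t\le-\sum_t\ln\pi(x_t\mid s_t)\le-\ln\Pr(\tau)$. ∎

Both polynomial lower bounds use the following walk. For an integer $m\ge1$, put $n=m^2$ and $w=7m+3\le10m$. Given nonnegative integers $G_1,\dots,G_{2n}$, set $B_0=0$ and
$$B_j=\min\{B_{j-1}+G_j,\,w\}\ \ (j\text{ odd}),\qquad B_j=\max\{B_{j-1}-G_j,\,-w\}\ \ (j\text{ even}).$$

**Lemma A.1 (Clipped Walk).** *$B_{2n}$ is nondecreasing in $G_j$ for each odd $j$. Suppose the $G_j$ are i.i.d. with mean at most $3$ and variance at most $12$. Then with probability at least $1/2$, changing any one odd-indexed $G_j$ by $\pm1$, to a nonnegative value, changes $B_{2n}$ by the same amount.*

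*Proof.* Each update is nondecreasing in $B_{j-1}$, which gives the first claim. The partial sums of $G_1-G_2+G_3-\cdots$ have means in $[0,3]$. By Kolmogorov's inequality, some partial sum deviates from its mean by $7m$ or more with probability at most $24m^2/(49m^2)<1/2$. Otherwise they all lie in $[-w+1,w-1]$, and clipping affects neither the walk nor its perturbation. ∎

**Proof of Theorem 3.3.**

*Step 1: the MDP.* A bus starts at $-w$ and makes $n$ round trips between $-w$ and $w$ at unit speed. This takes $4wn\le40m^3$ steps. The state in each layer is the position of a passenger, who starts at $0$.

If the bus is at the passenger's position, the action *ride* moves the passenger one step with it. In all other cases, and under the action *wait*, the passenger stays put. A final position $B$ pays $(B+w)/(2w)$.

Let $\tau$ be the trajectory that always chooses *ride*. Its passenger boards when the bus first reaches $0$ and never leaves.

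*Step 2: the replay.* Whenever the replayed passenger is at the bus, the replay is in the observed state. The passenger then rides with probability $1-q_t/2$. A passenger who waits has no further chance until the next sweep.

Set $q_t=u$ on upward sweeps and $q_t=q$ on downward sweeps. The positions after successive sweeps form the clipped walk, with independent geometric steps $\Pr(G_j\ge i)=\rho^i$. Here $\rho=1-u/2$ for odd $j$ and $\rho=1-q/2$ for even $j$.

*Step 3: the derivative.* For odd $j$, let $\psi_j(i)=\mathbb E[B_{2n}\mid G_j=i]$. This function is nondecreasing and eventually constant. Differentiating only the law of $G_j$,
$$\frac{d}{d\rho}\mathbb E\psi_j(G_j)=\sum_{i\ge1}i\rho^{i-1}\big(\psi_j(i)-\psi_j(i-1)\big)\ge\frac{\mathbb E[\psi_j(G_j+1)-\psi_j(G_j)]}{1-\rho}\ge0.$$
If $u=q\in[\frac12,1]$, then $\rho\in[\frac12,\frac34]$. The steps have mean $\rho/(1-\rho)\le3$ and variance $\rho/(1-\rho)^2\le12$. By Lemma A.1, the derivative is then at least $1$. Summing over the $n$ upward sweeps,
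$$\sum_{t\text{ upward}}g_t(q)=-\partial_u\bar F\big|_{u=q}\ge\frac n{4w}\qquad(\tfrac12\le q\le1).$$
The sum is nonnegative for the other values of $q$. By (1), $\|\phi\|_1\ge n/(8w)\ge m/80$.

*Step 4: all horizons.* For $T\ge40$, take $m=\lfloor(T/40)^{1/3}\rfloor$ and append steps at which actions have no effect. By (1), these leave the other φ-values unchanged. For $T<40$, pad a one-step MDP with rewards $0$ and $1$. In both cases $\|\phi\|_1\ge c_0T^{1/3}$ for an absolute $c_0>0$.

The set $I=\{t:|\phi_t|\ge\frac{c_0}2T^{-2/3}\}$ carries total credit at least $\frac{c_0}2T^{1/3}$. By Hölder's inequality and Theorem 3.1, it carries at most $C|I|^{1/3}$. Hence $|I|\ge(c_0/(2C))^3T$. ∎

### A.2 Typical Trajectories (Section 4)

**Proof of Lemma 4.2.** The trajectories $\tau^{Z\setminus t}$ and $\tau^{Z\cup t}$ agree with $\tau^Z$ up to the state $S_t^Z$. Condition on $\tau$, on $Z$, and on all entries in layers before $t$.

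If $S_t^Z=s\ne S_t$, then $\tau$ has not read $\xi(s)$. So $\xi(s)$ and $\xi'(s)$ remain i.i.d. and independent of the other entries. Swapping them swaps $Y^{Z\setminus t}$ and $Y^{Z\cup t}$. The difference therefore has conditional mean zero outside $O_t$, which proves the first identity.

Now condition only on $Z$, the entries in layers before $t$, and $X_t$. On $O_t$, the trajectory $\tau^{Z\setminus t}$ takes $X_t$ at $S_t$ and then follows $\pi$, while $\tau^{Z\cup t}$ follows $\pi$ from $S_t$. Their mean difference is $A(S_t,X_t)$. Since $X_t$ is independent of $O_t$ given $\mathcal H_t$, the second identity follows.

Averaging over histories and integrating in $q$ gives the formula for $r^\phi$. Finally, $\omega>0$ because $O_t$ holds whenever $Z=\emptyset$. ∎

**Proof of Lemma 4.3.**

*Step 1: reduction to a single prize.* Call a reward function on transitions a *single prize* if it takes values in $\{0,1\}$ and no feasible trajectory collects more than one $1$.

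Let $l(s)$ be the smallest feasible future reward from $s$. For a feasible transition $e=(s,x,y,s')$, put $\tilde y(e)=y+l(s')-l(s)\ge0$. Along a feasible trajectory these numbers sum to $Y-l(s_1)\in[0,R]$.

Let $b(s)$ be the largest sum of $\tilde y$ along a feasible path from $s_1$ to $s$. Define
$$I_e=\big[b(s),\,b(s)+\tilde y(e)\big)\subseteq\big[b(s),b(s')\big)\subseteq[0,R].$$
These intervals are disjoint along any feasible trajectory $e_1,\dots,e_T$. So $e\mapsto\mathbf 1\{\lambda\in I_e\}$ is a single prize for each $\lambda$, and
$$Y=l(s_1)+\int_0^R\sum_t\mathbf 1\{\lambda\in I_{e_t}\}\,d\lambda.$$
With the entries and $\tau$ unchanged, $g_t$ is linear in the return function and vanishes on constants. By the triangle inequality, it suffices to prove the lemma for a single prize, with $1$ in place of $R$.

*Step 2: forks.* A *fork* at $s$ is the following experiment. Two walkers at $s$ draw independent actions from $\pi$. If the actions agree, the result is $0$. Otherwise the walkers move independently under $\pi$ until they next occupy the same state or the episode ends. The result is the difference between the rewards they collected. Let $\beta(s)$ be its mean absolute value.

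Condition on $Z$ and the entries in layers before $t$, and suppose that $O_t$ holds. Walkers at different states, or taking different actions, read different entries. This has two consequences.

- The pair $(\tau^{Z\setminus t},\tau^{Z\cup t})$ performs a fork at $S_t$ and coincides after meeting. The result of this fork is $Y^{Z\setminus t}-Y^{Z\cup t}$.
- If $t\in Z$, the pair $(\tau,\tau^Z)$ also performs a fork at $S_t$, because $\xi$ and $\xi'$ have the same law. Call its result $D_t$.

Set $D_t=0$ if $O_t$ fails or $t\notin Z$. The event $t\in Z$ is independent of $(S_t,S_t^Z)$, so Lemma 4.2 gives
$$q\,\mathbb E|g_t(q)|\le q\,\mathbb E[\mathbf 1_{O_t}\beta(S_t)]=\mathbb E|D_t|.$$

*Step 3: at most one fork matters.* The forks of $(\tau,\tau^Z)$ occupy disjoint time intervals, and the two trajectories make the same transitions outside them. Hence $\sum_tD_t=Y-Y^Z$.

If two of the $D_t$ were nonzero, each of these forks would have a branch containing a prize. Following those two branches, and $\tau$ elsewhere, would give a feasible trajectory with two prizes. So at most one $D_t$ is nonzero, and
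$$q\sum_t\mathbb E[\mathbf 1_{O_t}\beta(S_t)]=\Pr(Y\ne Y^Z).\tag{5}$$

Finally, condition on $Z$, on all entries $\zeta$, and on the entries $\xi$ in layers outside $Z$. Then $Y$ and $Y^Z$ are i.i.d. in $\{0,1\}$, so they differ with probability at most $1/2$. They are equal if $Z=\emptyset$. The right side of (5) is thus at most $\frac12(1-(1-q)^T)$. ∎

**Proof of Theorem 4.1.**

*Part 1.* Integrate Lemma 4.3, using $\int_0^1\frac{1-(1-q)^T}q\,dq=\sum_{j=1}^T\frac1j\le1+\ln T$.

*Part 2.* Since $|g_t|\le R$, Lemma 4.3 gives $\mathbb E\|g(q)\|_p^p\le R^p/q$. Minkowski's inequality bounds $(\mathbb E\|\phi\|_p^p)^{1/p}$ by $R\int_0^1q^{-1/p}dq=\frac p{p-1}R$.

*Part 3.* If $|\phi_t|\ge\epsilon R$, then $\int_{\epsilon/2}^1|g_t|\,dq\ge\epsilon R/2$. The expected sum of these integrals over all $t$ is at most $\frac R2\ln(2/\epsilon)$.

*Part 4.* The advantages $A(S_t,X_t)$ are among the increments of the Doob martingale of $Y$. Hence $\sum_t\mathbb EA(S_t,X_t)^2\le R^2/4$, and so $\sum_t\mathbb E|A(S_t,X_t)|\le R\sqrt T/2$. Lemmas 4.2 and 4.3 give
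$$\sum_t\mathbb E\big|\mathbb E[g_t(q)\mid S_t,X_t]\big|\le\frac R2\min\Big\{\sqrt T,\frac1q\Big\}.$$
The right side integrates to $\frac R2+\frac R4\ln T$. ∎

**Proof of Theorem 4.4.** For $s\in\mathcal S_t$, let $a_t(s)$ be half the probability that a sum of $T-t$ uniform signs equals $-s$. Then $A(s,x)=x\,a_t(s)$. A sum of $j$ uniform signs has no atom larger than $(j+1)^{-1/2}$, so
$$0\le a_t\le\frac1{2\sqrt{T-t+1}},\qquad\mathbb Ea_t(S_t)\le\frac1{2\sqrt T}.\tag{6}$$
Put $\Lambda(q)=\sum_t\mathbb E[\mathbf 1_{O_t}a_t(S_t)]$. By Lemma 4.2, both $\mathbb E\sum_t\phi_tX_t$ and $\mathbb E\sum_t|r^\phi(S_t,X_t)|$ equal $\int_0^1\Lambda(q)\,dq$.

In a fork at $s$, the actions differ with probability $1/2$. The walkers then cannot cross without meeting, so the upper one earns at least as much as the lower one. Their mean difference is $2a_t(s)$, and hence $\beta(s)=a_t(s)$. The reward is a single prize, so (5) gives
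$$q\Lambda(q)=\Pr(Y\ne Y^Z)=\tfrac12-2\operatorname{Cov}(Y,Y^Z)\le\tfrac12.$$

We have $Y-\frac12=\sum_tX_ta_t(S_t)$, and likewise for $Y^Z$. Reveal the entries and the membership in $Z$ layer by layer. Both sums consist of martingale differences, and $X_tX_t^Z$ has conditional mean $(1-q)\mathbf 1_{O_t}$. Therefore
$$\operatorname{Cov}(Y,Y^Z)=(1-q)\sum_t\mathbb E[\mathbf 1_{O_t}a_t(S_t)^2].$$
For $q\ge T^{-1/2}$, split this sum according to whether $j=T-t+1$ exceeds $L=\sqrt T/q$. By (6) and $\Lambda(q)\le1/(2q)$,
$$\operatorname{Cov}(Y,Y^Z)\le\frac{\Lambda(q)}{2\sqrt L}+\sum_{1\le j\le L}\frac1{4\sqrt{jT}}\le\frac1{4q\sqrt L}+\frac{\sqrt L}{2\sqrt T}=\frac34\,(q\sqrt T)^{-1/2}.$$
It follows that
$$\int_0^1\Lambda(q)\,dq\ge\int_{T^{-1/2}}^1\Big(\frac12-\frac32(q\sqrt T)^{-1/2}\Big)\frac{dq}q\ge\frac14\ln T-3.\qquad∎$$

**Proof of Corollary 4.5.** The score at time $t$ is a function of $(S_t,X_t)$. We may thus replace $\phi_t$ by $r^\phi(S_t,X_t)$ and apply Theorem 4.1(4). Lemma 4.2 gives $\mathbb E[\phi_{t'}\mid\mathcal H_{t'}]=0$, so terms with $t'>t$ contribute nothing.

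In Majority the score is $X_t$, and Theorem 4.4 supplies the matching lower bound. The policy gradient is $\mathbb E[YS_{T+1}]=\frac12\mathbb E|S_{T+1}|=\Theta(\sqrt T)$. ∎

### A.3 Other Baselines (Section 5)

**Proof of Theorem 5.1.**

*Upper bound.* Form the two-option replay process as in the proof of Theorem 3.1. In layer $t$, the options differ only at $s_t$ and at the states where $\pi_{\rm base}\ne\pi$. Thus $g_t=-\sum_{v\in\mathcal S_t}\partial_vJ$ has at most $d+1$ nonzero terms, and
$$|g_t|^{3/2}\le\sqrt{d+1}\sum_{v\in\mathcal S_t}|\partial_vJ|^{3/2}.$$
All replay paths are feasible, so $\Omega_J\le R$. Lemma 3.2 and (1) give $\|\phi\|_{3/2}\le CR(d+1)^{1/3}$. Apply Hölder's inequality and combine with (2).

*Lower bound.* Keep the positions, starting point and terminal reward of Bus. Use $2n$ phases, alternately upward and downward, each of $\lceil2w/d\rceil$ steps.

In an upward phase, divide $\{-w,\dots,w-1\}$ into intervals of at most $d$ positions. Activate one interval per step, from top to bottom. The action *move* adds $1$ to an active position and otherwise has no effect. The action *stay* never has an effect. Downward phases are the mirror image.

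The policy always stays, so there is only one observed trajectory. The baseline moves at active positions and stays elsewhere, so it is $d$-local.

A replayed walker is active exactly once per phase, unless it starts the phase at the boundary toward which it would move. With intervention probability $u$ in upward phases and $q$ in downward phases, it therefore follows the clipped walk with Bernoulli($u$) and Bernoulli($q$) steps. At $u=q$, Lemma A.1 gives $\partial_u\mathbb EB_{2n}\ge n/2$. Hence
$$-\sum_{t\text{ upward}}g_t(q)\ge\frac n{4w}\quad\text{for all }q,\qquad\text{and so}\qquad\|\phi\|_1\ge\frac m{40}.$$

The construction uses at most $40m^3/d+2m^2$ steps. Take $m=\lfloor\min\{(dT/80)^{1/3},\sqrt T/2\}\rfloor$ and pad to length $T$. If this $m$ is zero, then $\min\{(dT)^{1/3},\sqrt T\}<5$, and a padded one-step example suffices. ∎

## B Limitations and Future Work

**Scope.** The results concern exact φ-values, and sampled estimates need not be sparse. The bounds are relative to $R$ or $\Omega(\tau)$, which can grow with $T$ when rewards are dense and undiscounted.

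**Future work.** The leading constant $1/4$ is exact for the φ-MDP. For the realized total $\mathbb E\|\phi\|_1$, we only place it between $1/4$ and $1/2$. We also leave open the tail of $\|\phi\|_1$ between its logarithmic mean and its cube-root maximum.

## C Earlier Bounds and Methods: Detailed Comparison

**Counterfactual credit.** The Sparse Causality proposition of Li, Lee and Bareinboim (2026) bounds variance in terms of the number of nonzero φ-values, without bounding that number. Li, Lee, Dennis and Bareinboim (2026) analyze an estimator for a different counterfactual game under a sparsity hypothesis. We derive approximate sparsity for the game on actions with no such hypothesis. The best earlier bound we know for arbitrary MDPs is the generic estimate (2). That an MDP does not determine its counterfactuals is known (Oberst and Sontag, 2019), and Section 5 measures the effect on total credit.

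**Mass movement.** Paterson et al. (2009, Lemmas 5.2 and 5.10) compare second moment with spread to show that spreading a constant fraction of a point mass to distance $w$ takes $\Omega(w^3)$ local moves. Inequalities (3) and (4) adapt this idea to martingales. Our lower bounds use the diffusive scaling behind the stacks of Paterson and Zwick (2009). We add the reduction from arbitrary additive rewards, which combines reward shaping (Ng et al., 1999) with a Doob transform. We also realize the diffusion along a single observed trajectory, with no drift at any intervention rate.

**Branching programs.** The vector $g(1/2)$ is, up to scale, the first Fourier level of a probabilistic read-once branching program. The first-level bounds of Steinke et al. (2014), and the weight lemma of Braverman et al. (2014) for regular programs, grow with the width. Here the width is the number of states, which does not appear in Theorems 3.1 and 4.1. The exponent $1/3$ also marks the threshold in the coin problem (Braverman, Garg and Zamir, 2021).

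**Coalescing walks.** In Majority, the pair $(\tau,\tau^Z)$ is the sticky pair of the dynamical discrete web (Howitt and Warren, 2009; Fontes et al., 2007), where the scale $q\approx T^{-1/2}$ is known. Lemma 4.3 holds for every MDP, and with Theorem 4.4 it shows that this model is extremal for the φ-MDP. Our decomposition into single prizes is the antichain decomposition of the chain polytope (Stanley, 1986).
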